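\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{When Does Stability Imply Replicability?\\ An Assumption-Free Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models are often tuned and reported according to how well they persist across subsamples of one data set, in the hope that an independent study will not contradict them. This article determines when that hope is justified for every algorithm, every distribution of independent observations, every sample size and every rule for choosing among the stable findings. The answer depends only on the graph of contradictions among the possible findings. The worst-case probability that two independent studies report contradictory findings tends to zero with the instability threshold $\alpha$ if and only if a VC-type dimension of this graph is bounded. It is then polynomially small in $\alpha$, and otherwise it is at least $1/2$. The proof rests on an extension of reverse hypercontractivity from rectangles to relations of bounded VC dimension. In variable selection, the probability is at most $4\alpha$ for a fixed tuning parameter. After arbitrary tuning along a nested path it is at most $\sqrt{32\alpha}$, whatever the numbers of variables and tuning values, and the exponent cannot exceed $0.531$. As a consequence, selection consistency of stability tuning reduces to a condition on one noise variable at a time.
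\end{abstract}

\section{Introduction}

Many procedures for high-dimensional data are too complicated for their sampling distributions to be derived. A common substitute is to rerun the procedure on subsamples and to trust the findings that keep reappearing. This practice underlies bootstrap support in phylogenetics (Felsenstein, 1985), the validation of clusterings (Ben-Hur et al., 2002), stability selection (Meinshausen and B\"uhlmann, 2010) and the tuning of graphical models (Liu et al., 2010). Yu (2013) advocates it as a general principle of data analysis.

Sun, Wang and Fang (2013) made the underlying goal explicit. They defined the stability of a variable selection method as its expected agreement on two \emph{independent} samples, estimated it by splitting the \emph{one} available sample, and tuned the method with the estimate. They emphasized that the idea involves no modelling assumption. Their theory, however, needs detailed conditions on the base method, which in diverging dimension were verified only for the lasso with $p=o(n^{1/4})$. This leaves the basic question open. If a finding was chosen because it is stable within one data set, what can be said, without assumptions, about an independent data set?

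Existing guarantees for arbitrary algorithms address other questions. Shah and Samworth (2013) bound the expected number of selected variables whose population selection probability is low. Soloff et al.\ (2024) control the effect of deleting one observation, and Thakurta and Smith (2013) turn stability under small subsamples into differential privacy. Replicable learning (Impagliazzo et al., 2022; Bun et al., 2023) designs special algorithms whose runs share a random seed. Closest to our question, Sun and Melikechi (2026) bound the agreement of bagged selectors across independent data sets. Their bound involves the unknown population selection probabilities, and they note that it is uninformative for half-samples. For a single pair of opposite findings fixed in advance, a polynomial bound can be deduced from the inequality of Mossel et al.\ (2013). That inequality does not cover findings chosen from a large collection by looking at the data.

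This article gives a necessary and sufficient condition. We call a finding stable if it holds on a fraction $1-\alpha$ of the half-samples, and ask how often two independent studies arrive at stable findings that contradict each other. Every type of finding falls into one of three classes. In the first, all stable findings can be reported at once, and contradictions have probability $O(\alpha)$. In the second, reporting all of them is unsafe, but any one of them can be reported, however it is chosen. In the third, even this fails for every $\alpha$. A model selected at a fixed tuning parameter belongs to the first class, a model tuned along a nested path to the second, and a cluster in a fitted tree to the third. The main step is to show that the second class extends all the way to the obvious obstruction, and it requires a new inequality for product measures.

Section 2 recalls variable selection stability, and Section 3 introduces stable claims and a tuning criterion based on them. Section 4 states the characterization and its consequences for variable selection. Examples appear in Section 5 and a discussion in Section 6. All proofs of theorems are in the Appendix.

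\section{Variable Selection Stability}

Let $Z=(Z_1,\ldots,Z_n)$ consist of independent, not necessarily identically distributed, observations. A selection method with tuning parameter $\lambda$ maps a subsample $Z_I=(Z_i)_{i\in I}$ to an active set $\Psi(Z_I;\lambda)\subseteq\{1,\ldots,p\}$. For sets $A,A'$ of sizes $a,a'$, the kappa coefficient of Cohen (1960) and its maximum given the two sizes are
$$
\kappa(A,A')=1-\frac{|A\triangle A'|}{H(a,a')},\qquad
\kappa_{\max}(A,A')=1-\frac{|a-a'|}{H(a,a')},\qquad
H(a,a')=a+a'-\frac{2aa'}{p},
$$
where we put $0/0=0$. Thus $0\le\kappa_{\max}-\kappa\le2$, and the difference vanishes exactly when one set contains the other.

The kappa criterion of Sun et al.\ (2013) averages $\kappa(\Psi(Z_I;\lambda),\Psi(Z_{I^c};\lambda))$ over $B$ random splits and takes the smallest $\lambda$ for which the average is nearly maximal. Their proofs replace such an average by its unconditional expectation as $B\to\infty$. The limit is in fact a conditional expectation given $Z$, and for a general method the two can be far apart. For example, let $p=2$, let $n$ be even, let the $Z_i$ be fair signs, and select variable 1 or 2 according to the sign of $\prod_{i\in I}Z_i$. The population stability is $0$. Yet with probability $1/2$ the two halves agree in every split, and the estimate equals $1$.

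In this example the answer still changes from one split to the next. We therefore compare every half-sample with the finding that is to be reported. No concentration of the resulting average will be assumed or used.

\section{Tuning via Stable Claims}

This section formulates stability for general findings and then specializes it to tuning.

\subsection{Stable Claims}

A \emph{conflict graph} $G$ is a finite simple graph whose vertices are called \emph{claims}. We write $c\bowtie c'$ for adjacent claims and say that they conflict. A set of claims is \emph{compatible} if no two of them conflict. A \emph{method} $\Psi$ is a measurable, possibly randomized, map from indexed subsamples to compatible sets of claims. One should think of $\Psi(Z_I)$ as the set of claims that are true of the model fitted to $Z_I$. Until Section 4.3, a half-sample $I$ contains each index independently with probability $1/2$.

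\begin{definition}
The support of a claim $c$ is $\Pr(c\in\Psi(Z_I)\mid Z)$, and $c$ is $\alpha$-stable if its support is at least $1-\alpha$. A reporting rule $\hat c$ is any measurable, possibly randomized, function of $Z$ that returns an $\alpha$-stable claim or abstains.
\end{definition}

Let $Z'$ be an independent copy of $Z$, analyzed with independent randomness. Define
\begin{align*}
R_G(\alpha)&=\sup\Pr\big(\hat c(Z)\bowtie\hat c(Z')\big),\\
R^*_G(\alpha)&=\sup\Pr\big(c\bowtie c'\text{ for some $c$ that is $\alpha$-stable for $Z$ and $c'$ that is $\alpha$-stable for $Z'$}\big).
\end{align*}
An abstention conflicts with nothing. The suprema are over all sample sizes, distributions, methods and reporting rules, so $R_G$ accounts for every form of tuning. Clearly $R_G\le R_G^*$. For a family $\mathcal G$ of graphs, such as one graph for each $p$, let $R_{\mathcal G}$ and $R^*_{\mathcal G}$ be the suprema over $G\in\mathcal G$.

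One cannot ask that the second study confirm the first. Suppose that a method selects a variable exactly when its subsample contains an observation of some rare type, and that $Z$ has no such observation with probability $1/2$. Then with probability $1/4$ the claim that the variable is not selected has support $1$ for $Z$ and at most $1/2$ for $Z'$.

\begin{definition}
The induced matching number $M(G)$ is the largest number of conflicting pairs $a_j\bowtie b_j$ such that claims from different pairs never conflict. The induced VC dimension $d(G)$ is the largest $d\ge0$ for which there are compatible sets $\{c_1,\ldots,c_d\}$ and $\{c_S:S\subseteq\{1,\ldots,d\}\}$ such that $c_S\bowtie c_j$ exactly when $j\in S$.
\end{definition}

The pairs $c_j\bowtie c_{\{j\}}$ show that $d(G)\le M(G)$. The dimension is bounded on a family if and only if some bipartite graph is not an induced subgraph of any member. Because both sets must be compatible, $d(G)$ can be much smaller than the usual VC dimension of $G$.

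\subsection{Support Selection Criterion}

Call the path $\{\Psi(Z_I;\lambda)\}_\lambda$ \emph{nested} if its sets are totally ordered by inclusion for every subsample. Forward selection and any ranking of the variables give nested paths. Any other path, such as that of the lasso or SCAD, becomes nested if each variable is retained after it first enters. For $\alpha<1/2$, the following rule is the analogue of choosing the smallest stable $\lambda$.

\medskip
\noindent{\it Algorithm 1 (support selection criterion):}\\
{\it Step 1.} Compute a nested path on each half-sample.\\
{\it Step 2.} Call a set stable if it lies on at least a fraction $1-\alpha$ of these paths.\\
{\it Step 3.} Report the largest stable proper subset of $\{1,\ldots,p\}$, or $\emptyset$ if there is none.
\medskip

Two stable sets lie on a common path, so the stable sets are nested and Step 3 is unambiguous. In practice the supports of $L$ candidates, such as the full-sample fits on a grid, are estimated from $B$ fresh half-samples. By the Chernoff bound, all candidates with estimated support at least $1-\alpha/2$ are $\alpha$-stable, except with probability $Le^{-\alpha B/8}$. Reporting only such candidates adds at most $2Le^{-\alpha B/8}$ to the conflict probabilities below.

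\section{Assumption-Free Replicability}

This section states the general characterization, followed by explicit bounds for variable selection.

\subsection{Replicability of General Claims}

\begin{theorem}\label{main}
Let $0<\alpha<1/2$, $k=\lceil\log_2(1/\alpha)\rceil$ and $\gamma=1/(e\log2)=0.5307\ldots$. There is an absolute constant $\theta_0>0$ such that every conflict graph $G$, with $d=d(G)$ and $M=M(G)$, satisfies
\begin{gather}
R_G(\alpha)\le 36\,e^{d}\,\alpha^{\theta_0/(d+1)^2},\label{upper}\\
1-\exp\big(-M\alpha/(6\sqrt k)\big)\le R^*_G(\alpha)\le 8M\alpha.\label{simul}
\end{gather}
Moreover, every family $\mathcal G$ falls into exactly one of the following cases.
\begin{enumerate}
\item[(i)] $M$ is bounded on $\mathcal G$. Then $R_{\mathcal G}(\alpha)\le R^*_{\mathcal G}(\alpha)=O(\alpha)$.
\item[(ii)] $M$ is unbounded and $d$ is bounded. Then $R^*_{\mathcal G}(\alpha)=1$, whereas $\alpha^\gamma/(8\sqrt k)\le R_{\mathcal G}(\alpha)=O(\alpha^\theta)$ for some $\theta>0$.
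\item[(iii)] $d$ is unbounded. Then $R_{\mathcal G}(\alpha)\ge1/2$.
\end{enumerate}
In particular, $R_{\mathcal G}(\alpha)\to0$ as $\alpha\to0$ if and only if $d$ is bounded on $\mathcal G$.
\end{theorem}

Theorem \ref{main} shows that the protection offered by stability is a property of what is claimed, and can be checked without looking at the algorithm or the data. By (\ref{upper}), a threshold with $\log(1/\alpha)$ of order $(d+1)^3$ always makes contradictions unlikely. Order $d$ can be necessary: the proof also gives graphs with $d\le3r$ and $R_G(e^{-r/8})\ge1-e^{-r/32}$.

The difficult part is (\ref{upper}). Two data sets that share a half-sample can rarely have conflicting stable claims, and this must be transferred to data sets that share nothing. Let $(\Omega,P)=\prod_i(\Omega_i,P_i)$ be a finite product probability space. Let $P^t$ be the law of $(X,Y)$, where $X\sim P$ and, independently for each $i$, $Y_i$ equals $X_i$ with probability $t$ and is otherwise redrawn from $P_i$. Thus $P^0=P\otimes P$. A relation $F\subseteq\Omega\times\Omega$ has rows $F_x=\{y:(x,y)\in F\}$ and columns $F^y=\{x:(x,y)\in F\}$. We say that it has \emph{dimension at most $v$} if the family of rows and the family of columns both have VC dimension at most $v$.

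\begin{theorem}\label{rhc}
For each $t\in(0,1)$ there is a constant $C\ge1$, depending only on $t$, such that every relation of dimension at most $v$, where $v\ge1$, on every finite product space satisfies
$$
P^t(F)\ge e^{-Cv^2}\,P^0(F)^{Cv}.
$$
\end{theorem}

For rectangles $F=A\times B$, an inequality of this kind follows from reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). Some restriction on $F$ is needed, since $P^t$ and $P^0$ are nearly singular in high dimension. For the same reason, the known approximation of such relations by unions of rectangles (Lov\'asz and Szegedy, 2010) does not suffice, since its error under $P^0$ could carry all the mass of $P^t$. We introduce the overlap in $O(v)$ rounds. In each round, uniform convergence shows that a rectangle on which $F$ is dense remains fairly dense, and we then shrink the rectangle to restore its density.

\subsection{Replicability of Tuned Variable Selection}

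For variable selection, a direct argument gives explicit constants and nearly optimal exponents.

\begin{theorem}\label{fixed}
If $G$ is complete, then $R_G^*(\alpha)\le4\alpha$. In particular, for any selection method and any fixed $\lambda$, the probability that two independent studies have different $\alpha$-stable active sets is at most $4\alpha$.
\end{theorem}

By (\ref{simul}), this is optimal up to a factor of order $\sqrt{\log(1/\alpha)}$. The next result allows tuning, and allows agreement to be approximate in the sense of kappa.

\begin{theorem}\label{tuned}
Let the path be nested, $\alpha>0$ and $0\le\delta\le1/2$. Consider any rule that abstains or reports a set $\widehat A$ with
\begin{equation}
\Pr\Big(\max_\lambda\kappa\big(\widehat A,\Psi(Z_I;\lambda)\big)\ge1-\delta\ \Big|\ Z,\widehat A\Big)\ge1-\alpha.\label{kstable}
\end{equation}
For two independent studies, let $\Gamma=\kappa_{\max}(\widehat A,\widehat A')-\kappa(\widehat A,\widehat A')$ if both report, and $\Gamma=0$ otherwise. Then
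$$
\Pr(\Gamma>24\delta)\le\sqrt{32\alpha}.
$$
If (\ref{kstable}) is replaced by $E[\max_\lambda\kappa(\widehat A,\Psi(Z_I;\lambda))\mid Z,\widehat A]\ge1-\alpha$, then $E\Gamma\le80\sqrt\alpha$.
\end{theorem}

One may, for instance, choose $\hat\lambda$ by the kappa criterion and report the full-sample fit when it passes (\ref{kstable}). With $\delta=0$, Theorem \ref{tuned} says that two studies rarely report models of which neither contains the other. The lower bound $\alpha^\gamma/(8\sqrt k)$ of Theorem \ref{main} holds for Algorithm 1, as shown in the Appendix. Tuning therefore lowers the exponent from $1$ to a value between $0.5$ and $0.531$, and has no further cost in $p$ or in the size of the grid.

The same argument removes the need for a union bound over noise variables.

\begin{theorem}\label{fwer}
Let the path be nested, and let $\widehat A$ always be empty or satisfy (\ref{kstable}) with $\delta=0$. For every fixed nonempty set $\mathcal N$ of variables,
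$$
\Pr(\widehat A\cap\mathcal N\ne\emptyset)\le\max_{j\in\mathcal N}\Pr(j\in\widehat A)+4\sqrt\alpha.
$$
\end{theorem}

\begin{corollary}\label{cons}
Let $A_T\subsetneq\{1,\ldots,p\}$ be the set of informative variables, and let $\epsilon_n$ be the probability that the path of $Z_I$ misses $A_T$. The output of Algorithm 1 satisfies
$$
\Pr(\widehat A\ne A_T)\le\frac{\epsilon_n}{\alpha}+4\sqrt\alpha+\max_{j\notin A_T}\Pr(j\in\widehat A).
$$
Hence, if $\alpha_n\to0$ and $\epsilon_n/\alpha_n\to0$, Algorithm 1 is selection consistent if and only if the last term tends to zero. The growth of $p$ and $|A_T|$ is unrestricted.
\end{corollary}

For comparison, Theorem 2 of Sun et al.\ (2013) on the kappa criterion requires $\alpha_n$, and hence $\epsilon_n$, to be $o(1/p)$. The last term above can sometimes be bounded without any model. Suppose that the path records the sign with which each variable enters, so that the items and the members of $A_T$ are pairs $(j,\pm)$. Suppose that each item outside $A_T$ either is the opposite of a member of $A_T$, or has the property that its frequency of entry has the same law as that of its opposite. The latter holds for sign-equivariant methods if the law of the data is unchanged by negating all noise covariates together. An item of the first kind is reported with probability at most $\epsilon_n/(1-\alpha)$ by Markov's inequality. An item of the second kind is reported with probability at most $\sqrt{2\alpha}$, by Theorem \ref{fixed} applied to the two signs. Consistency then requires nothing beyond $\epsilon_n/\alpha_n\to0$ and $\alpha_n\to0$.

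\subsection{Other Resampling Schemes}

\begin{proposition}\label{schemes}
(a) If support is computed from subsamples of size exactly $\lfloor n/2\rfloor$, or from the bootstrap, then (\ref{upper}) holds at sample size $n$ with $\alpha+C'e^{-n/C'}$ in place of $\alpha$ on the right, where $C'$ is an absolute constant. For these schemes, Theorem \ref{main}(iii) holds even with $\alpha=0$.

(b) Suppose that the observations are identically distributed, $n$ is even, the method ignores their indices and order, and subsamples have size exactly $n/2$. Then Theorems \ref{fixed}--\ref{fwer} hold with $\alpha+1/n$ in place of $\alpha$ in their conclusions.
\end{proposition}

\section{Examples}

This section applies Theorem \ref{main} to several common types of finding.

\medskip
\noindent{\it Active sets at a fixed tuning parameter.} Distinct claims of the form ``the active set is $A$'' always conflict. Hence $M=1$, which is case (i).

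\medskip
\noindent{\it Models on a nested path.} The claims ``the path passes through $A$'' conflict when the sets are not nested. If $A_1\subset A_2\subset A_3$, a set that conflicts with $A_1$ and $A_3$ also conflicts with $A_2$, so $d\le2$. The pairs
\begin{equation}
a_j=\{1,\ldots,2j-2\}\cup\{2j-1\},\qquad b_j=\{1,\ldots,2j-2\}\cup\{2j\}\label{pairs}
\end{equation}
show that $M\ge\lfloor p/2\rfloor$. This is case (ii).

\medskip
\noindent{\it Lists of included and excluded variables.} Let a claim specify, for at most $s$ variables, whether each is selected. Two claims conflict when they disagree on a variable, and $M\ge p$. A compatible set of $d$ claims fixes the status of at most $ds$ variables, and another claim reverses at most $s$ of them. Hence $2^d\le\sum_{i\le s}\binom{ds}{i}\le(ed)^s$, and $d=O(s\log(2s))$ for all $p$. Short lists are therefore in case (ii), for arbitrary selection methods. Lists of unrestricted length are in case (iii): take $c_j$ to say that $j$ is selected, and $c_S$ to say that no variable in $S$ is selected.

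\medskip
\noindent{\it Clusters and clades.} The claims ``$A$ is a cluster of the fitted hierarchy'' conflict when the sets overlap without being nested. The sets $c_j=\{(j,S):S\ni j\}\cup\{(j,*)\}$ are disjoint, as are the sets $c_S=\{(j,S):j\in S\}\cup\{(0,S)\}$, and $c_j\bowtie c_S$ exactly when $j\in S$. This is case (iii). By Proposition \ref{schemes}, there are tree-building methods for which two independent studies, each reporting one clade with 100\% bootstrap support, report incompatible clades with probability arbitrarily close to $1/2$.

\section{Discussion}

Stability within one sample protects a freely chosen finding from contradiction by an independent study precisely when the induced VC dimension is bounded. Tuning along a nested variable selection path has this property. Replicability does not by itself mean correctness, since a biased method can repeat its error, and this is why Corollary \ref{cons} has further terms.

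Some quantitative questions remain. The constant $\theta_0$ produced by the proof is very small, so (\ref{upper}) is a structural result, and even Theorem \ref{tuned} is informative only for $\alpha<1/32$. We have not determined the necessary order of $\log(1/\alpha)$ between $d$ and $d^3$, or the exact exponent for nested paths between $1/2$ and $\gamma$.

\appendix
\section{Proofs}

Theorem \ref{rhc} is proved first, through three lemmas. We may assume that all points of $\Omega$ have positive mass. Two standard facts are used, for a class of sets of VC dimension at most $v$ and any probability measure $\mu$.
\begin{enumerate}
\item[(F1)] For $0<\varepsilon\le1$, a subclass whose pairwise symmetric differences have measure greater than $\varepsilon$ has at most $e(v+1)(2e/\varepsilon)^v$ members (Haussler, 1995).
\item[(F2)] There is an absolute integer $C_1\ge2$ such that the empirical measure $\mu_m$ of $m=C_1v$ independent draws satisfies $E\sup_S|\mu_m(S)-\mu(S)|\le0.1$, the supremum being over the class (Vapnik and Chervonenkis, 1971; Vershynin, 2018, Theorem 8.3.23).
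\end{enumerate}
We write $D(\cdot\|\cdot)$ for relative entropy. Recall that it is superadditive: when the second measure is a product, it is at least the sum of the relative entropies of the marginals.

The first lemma is a coupling form of ordinary reverse hypercontractivity (compare Kamath, 2015). We include a proof, using the sequential construction of Marton (1996).

\begin{lemma}\label{couple}
Let $0\le\tau<1$ and $K=13/(1-\tau)$. Any two laws $\mu,\nu$ on $\Omega$ have a coupling $\pi$ with $D(\pi\|P^\tau)\le K\{D(\mu\|P)+D(\nu\|P)\}$.
\end{lemma}

\pf{Lemma \ref{couple}} Suppose first that there is one coordinate. Let $f,g$ be the densities of $\mu,\nu$, and put $h=\min(f,g)$, $\tilde f=(f-\tau h)/(1-\tau)$ and $\tilde g=(g-\tau h)/(1-\tau)$. Let $S=E_P\tilde f=E_P\tilde g\ge1$. Then
$$
\pi(x,y)=\tau h(x)P(x)1\{x=y\}+(1-\tau)S^{-1}\tilde f(x)\tilde g(y)P(x)P(y)
$$
is a coupling. Put $\phi(u)=u\log u-u+1\ge0$. The log-sum inequality and the identity $(1-\tau)(S-1)=\tau(1-E_Ph)$ give
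\begin{align*}
D(\pi\|P^\tau)&\le\tau E_P[h\log h]+(1-\tau)\big\{E_P[\tilde f\log\tilde f+\tilde g\log\tilde g]-S\log S\big\}\\
&=E_P\big[\tau\phi(h)+(1-\tau)\phi(\tilde f)+(1-\tau)\phi(\tilde g)\big]-(1-\tau)\phi(S).
\end{align*}
Where $f\ge g$, the last integrand equals $\phi(g)+(1-\tau)\phi(\tilde f)$, and
$$
|\tilde f-1|\le\frac{2}{1-\tau}\max(|f-1|,|g-1|).
$$
Let $b(w)=\phi(1+w)$ for $w\ge0$. Since $b'(w)=\log(1+w)$, the function $b$ is increasing and $b(rw)\le r^2b(w)$ for $r\ge1$. Also $b(|u-1|)\le\phi(u)\le3b(|u-1|)$ for $u\ge0$, because $w^2/3\le b(w)\le w^2/2\le\phi(1-w)\le w^2$ on $[0,1]$. Hence $\phi(\tilde f)\le12(1-\tau)^{-2}\{\phi(f)+\phi(g)\}$, and the integrand is at most $K\{\phi(f)+\phi(g)\}$. The case $f<g$ is symmetric. Since $E_P\phi(f)=D(\mu\|P)$, the claim follows for one coordinate.

In general, generate $(x_i,y_i)$ successively from this coupling of $\mu(\cdot\mid x_1,\ldots,x_{i-1})$ and $\nu(\cdot\mid y_1,\ldots,y_{i-1})$. The marginals are $\mu$ and $\nu$, and the chain rule gives the bound. \epf

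The size of the best rectangle on which $F$ is dense is measured by
$$
\Phi_\theta(F)=\max_{\emptyset\ne A\subseteq\Omega}P(A)\,P\{y:P(F^y\mid A)\ge\theta\}.
$$
Note that $P^0(F)\ge\theta\,\Phi_\theta(F)$. The next lemma is the packing argument familiar from regularity lemmas.

\begin{lemma}\label{dense}
If $F$ has dimension at most $v$, then
$$
\Phi_{0.9}(F)\ge\big(P^0(F)/500\big)^{3v}\qquad\text{and}\qquad\Phi_{0.9}(F)\ge1000^{-3v}\,\Phi_{1/2}(F).
$$
\end{lemma}

\pf{Lemma \ref{dense}} Both bounds follow if we show that $P^0(F\mid A\times B)\ge\eta>0$ implies $\Phi_{0.9}(F)\ge(\eta/500)^{3v}P(A)P(B)$. Let $\mu=P(\cdot\mid A)$ and $\nu=P(\cdot\mid B)$. The points $x$ with $\nu(F_x)\ge\eta/2$ have $\mu$-mass at least $\eta/2$. Apply (F1) with $\varepsilon=\eta/40$ to a maximal separated family of their rows. This gives a point $x_0$ with $\nu(F_{x_0})\ge\eta/2$ for which $A'=\{x\in A:\nu(F_x\triangle F_{x_0})\le\eta/40\}$ satisfies
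$$
\mu(A')\ge\frac{\eta}{2e(v+1)}\Big(\frac{\eta}{80e}\Big)^v.
$$
Averaging over $x\in A'$ gives $\sum_{y\in F_{x_0}}\nu(y)\{1-P(F^y\mid A')\}\le\eta/40$. Therefore $P(F^y\mid A')\ge0.9$ on a set of $\nu$-mass at least $\eta/2-\eta/4$. Thus $\Phi_{0.9}(F)\ge\mu(A')(\eta/4)P(A)P(B)$, which is at least the required bound. \epf

For a set $O$ of coordinates and $a,b\in\Omega_O$, define the section
$$
F[a,b]=\{(x,y)\in\Omega_{O^c}\times\Omega_{O^c}:(ax,by)\in F\},
$$
where $ax$ denotes concatenation. Taking a section does not increase the dimension. The following lemma is the central step.

\begin{lemma}\label{step}
Let $F$ have dimension at most $v$, let $m=C_1v$, and let $\tau,K$ be as in Lemma \ref{couple}. Let $O$ contain each coordinate independently with probability $1/m$, and given $O$ draw $(a,b)$ from $P^\tau_O$. Then
$$
E\,\Phi_{1/2}(F[a,b])\ge\tfrac1{40}\,\Phi_{0.9}(F)^{1+2K/m}.
$$
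\end{lemma}

\pf{Lemma \ref{step}} Assume that $\Phi_{0.9}(F)=e^{-\ell}>0$. Let $A$ attain the maximum, and put $B=\{y:P(F^y\mid A)\ge0.9\}$, $\mu=P(\cdot\mid A)$ and $\nu=P(\cdot\mid B)$. Then $D(\mu\|P)+D(\nu\|P)=\ell$. Fix a partition of the coordinates into possibly empty blocks $O_1,\ldots,O_m$. It suffices to prove the bound when $O$ is a uniformly chosen block, and then to average over uniformly random assignments of coordinates to blocks.

Let $\bar\mu$ be the product of the block marginals of $\mu$. By superadditivity, $D(\bar\mu\|P)\le D(\mu\|P)$. Lemma \ref{couple} gives a coupling $(\bar X,Y)\sim\pi$ of $\bar\mu$ and $\nu$ with $D(\pi\|P^\tau)\le K\ell$. Let $Q$ be $P^\tau$ conditioned on its second component lying in $B$, so that $D(\pi\|Q)\le K\ell$. Let $\pi_j$ and $Q_j$ be the laws of $(\bar X_{O_j},Y)$ under $\pi$ and $Q$. Under both measures $Y\sim\nu$, and under $Q$ the blocks of $\bar X$ are independent given $Y$. Superadditivity, applied conditionally on $Y$, yields
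\begin{equation}
\frac1m\sum_{j=1}^mD(\pi_j\|Q_j)\le\frac{K\ell}{m}.\label{cost}
\end{equation}

Given $(\bar X,Y)\sim\pi$, draw $X^{(j)}$ from $\mu(\cdot\mid x_{O_j}=\bar X_{O_j})$, independently for $j=1,\ldots,m$. Since the blocks of $\bar X$ are independent, $X^{(1)},\ldots,X^{(m)}$ are independent draws from $\mu$. They are not independent of $Y$, but (F2) is uniform over all columns. With $g_j(a,y)=\mu(F^y\mid x_{O_j}=a)$, we obtain
$$
\frac1m\sum_jE_{\pi_j}g_j=E\Big[\frac1m\sum_j1\{X^{(j)}\in F^Y\}\Big]\ge E\mu(F^Y)-0.1\ge0.8.
$$
Hence $m^{-1}\sum_j\pi_j(g_j\ge1/2)\ge0.6$. For $a\in\Omega_{O_j}$, let $A_a=\{x:ax\in A\}$. The marginal of $\mu$ gives $a$ the mass $P(a)P(A_a)/P(A)$, so it gives mass at most $0.1$ to $\{a:P(A_a)<P(A)/10\}$. Consequently the events
$$
\mathcal E_j=\{(a,y):P(A_a)\ge P(A)/10,\ g_j(a,y)\ge1/2\}
$$
satisfy $m^{-1}\sum_j\pi_j(\mathcal E_j)\ge1/2$.

For any two laws and any event, data processing gives $\pi'(\mathcal E)\log\{1/Q'(\mathcal E)\}\le D(\pi'\|Q')+\log2$. Apply this with the uniform index $j$ included in the outcome. By (\ref{cost}),
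$$
\frac1m\sum_jQ_j(\mathcal E_j)\ge\tfrac14e^{-2K\ell/m},\qquad\text{and so}\qquad
\frac1m\sum_jP^\tau\big((\bar X_{O_j},Y)\in\mathcal E_j\big)\ge\tfrac14P(B)e^{-2K\ell/m}.
$$
Finally, $g_j(a,by')=P(F[a,b]^{y'}\mid A_a)$. Using $A_a$ in the definition of $\Phi_{1/2}$ gives
$$
\Phi_{1/2}(F[a,b])\ge\tfrac1{10}P(A)\,P\{y':(a,by')\in\mathcal E_j\}.
$$
Average this over $(a,b)\sim P^\tau_{O_j}$ and over $j$, and use $P(A)P(B)=e^{-\ell}$. \epf

\pf{Theorem \ref{rhc}} Assume that $P^0(F)>0$. Put $m=C_1v$, $r=m\lceil\log\{1/(1-\sqrt t)\}\rceil$ and $\sigma=1-(1-1/m)^r\ge\sqrt t$. Take $\tau=t/\sigma\le\sqrt t$. Both $K$ and $r/m$ are then bounded in terms of $t$ alone.

Start from $F_0=F$, and obtain $F_{i+1}$ from $F_i$ by taking a random section as in Lemma \ref{step}. In $r$ rounds each coordinate is fixed independently with probability $\sigma$, and the values fixed there have law $P^\tau$. Hence
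$$
P^t(F)=E\,P^0(F_r)\ge0.9\,E\,\Phi_{0.9}(F_r).
$$
Let $\ell_i=-\log E\,\Phi_{0.9}(F_i)$. Lemmas \ref{dense} and \ref{step} and Jensen's inequality give
$$
\ell_0\le3v\log\{500/P^0(F)\},\qquad\ell_{i+1}\le(1+2K/m)\ell_i+25v.
$$
Therefore $\ell_r\le e^{2Kr/m}(\ell_0+25vr)$. This is at most a constant depending on $t$ times $v\log\{1/P^0(F)\}+v^2$, as required. \epf

The explicit bounds come from exchanging observations between the two studies. The exchange is the symmetrization of Vapnik and Chervonenkis (1971). The counting is in the spirit of Hartigan (1969) and of the analysis of the jackknife+ by Barber et al.\ (2021).

Let $Z^0,Z^1$ be independent copies of $Z$, which we call the pool, and let $\xi,\zeta$ be independent and uniform on $\{0,1\}^n$. Put $Z_i=Z_i^{\xi_i}$, $Z'_i=Z_i^{1-\xi_i}$, $W_i=Z_i^{\zeta_i}$ and $W'_i=Z_i^{1-\zeta_i}$. Each of $(Z,Z')$ and $(W,W')$ is a pair of independent studies. Given the pool, the two pairs are independent and identically distributed.

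\begin{lemma}\label{swap}
Let $\mathcal B$ be an event of probability $\beta$ on which $\alpha$-stable claims $c_Z$ for $Z$ and $c_{Z'}$ for $Z'$ are designated. The event and the claims may depend on $(Z,Z')$ and on independent randomness. Define $\widetilde{\mathcal B},c_W,c_{W'}$ in the same way from $(W,W')$ and fresh randomness. Let $J$ count the conflicts among the four pairs $(c_U,c_V)$ with $U\in\{Z,Z'\}$ and $V\in\{W,W'\}$. Then
$$
\Pr(\mathcal B\cap\widetilde{\mathcal B})\ge\beta^2\qquad\text{and}\qquad E\big[J\,1_{\mathcal B\cap\widetilde{\mathcal B}}\big]\le8\alpha\beta.
$$
\end{lemma}

\pf{Lemma \ref{swap}} The first bound follows from conditional independence and Jensen's inequality. The set $I=\{i:\xi_i=\zeta_i\}$ is a half-sample that is independent of $(Z,Z')$, and it is also independent of $(W,W')$. We have $Z_I=W_I$, and $\Psi(Z_I)$ is compatible. Hence
$$
\Pr(\mathcal B\cap\widetilde{\mathcal B},\,c_Z\bowtie c_W)\le\Pr(\mathcal B,\,c_Z\notin\Psi(Z_I))+\Pr(\widetilde{\mathcal B},\,c_W\notin\Psi(W_I))\le2\alpha\beta.
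$$
Each of the other three pairs agrees on $I$ or on $I^c$ and obeys the same bound. \epf

\pf{Theorem \ref{main}} {\it The bound (\ref{upper}).} We prove a slightly more general statement. Let $I$ contain each index independently with probability $\rho\in\{0.5,0.65\}$, and assume only that
\begin{equation}
\Pr\big(\hat c(Z)\text{ is a claim not in }\Psi(Z_I)\big)\le\alpha.\label{avg}
\end{equation}
The maps involved take finitely many values. They can therefore be approximated in probability by maps with the same ranges that see each observation only through a finite partition. This changes (\ref{avg}) and the conflict probability by arbitrarily small amounts, so we may assume that the sample spaces are finite.

Let $\psi(s)=\Pr(\hat c(X)\bowtie\hat c(Y))$ for $(X,Y)\sim P^s$. We must bound $\psi(0)$. Fix $s\le\rho$ and take independent uniform variables $U_i$ on $[0,1]$. Let $Y_i=X_i$ if $U_i\le s$, and redraw $Y_i$ otherwise. Put $I=\{i:U_i\le\rho\}$, which is independent of $X$ and also independent of $Y$. Compute $\mathcal U=\Psi(X_I)$ and $\mathcal V=\Psi(Y_I)$ with a common random seed.

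Condition on $I,X_I,Y_I$ and all seeds, including those of the two reports. Then $(X_{I^c},Y_{I^c})$ has law $P^0$ on the remaining coordinates. Let $F$ be the set of its values for which
$$
\hat c(X)\in\mathcal U,\qquad\hat c(Y)\in\mathcal V,\qquad\hat c(X)\bowtie\hat c(Y).
$$
By (\ref{avg}), $E\,P^0(F)\ge\psi(s)-2\alpha$. When $s=\rho$ we have $\mathcal U=\mathcal V$ and $F=\emptyset$, so $\psi(\rho)\le2\alpha$.

The relation $F$ has dimension at most $v=d+1$. Indeed, suppose that its columns shatter $d+2$ points. The corresponding claims are distinct members of $\mathcal U$. The columns containing the last point are nonempty, so they come from claims in $\mathcal V$, and they shatter the other $d+1$ points. As $\mathcal U$ and $\mathcal V$ are compatible, this contradicts the definition of $d$. The argument for rows is the same.

Let $t=\rho/(2-2\rho)<1$. Replacing $P^0$ by $P^t$ on $I^c$ makes the overall law of $(X,Y)$ equal to $P^{s+(1-\rho)t}=P^{s+\rho/2}$. Theorem \ref{rhc} and Jensen's inequality give
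$$
\psi(s+\rho/2)\ge E\,P^t(F)\ge e^{-Cv^2}\big(\psi(s)-2\alpha\big)_+^{Cv}.
$$
That is, $\psi(s)\le2\alpha+e^v\psi(s+\rho/2)^{1/(Cv)}$. Taking $s=\rho/2$ and then $s=0$ yields
$$
\psi(\rho/2)\le4e^v\alpha^{1/(Cv)},\qquad\psi(0)\le(2+4e^{v+1})\,\alpha^{1/(Cv)^2}\le36e^d\alpha^{1/(Cv)^2}.
$$

{\it The upper bound in (\ref{simul}).} Let $\mathcal B$ be the event in the definition of $R_G^*$, and on it designate a conflicting pair $(c_Z,c_{Z'})$. Form a graph on the edges of $G$ by joining two edges when an endpoint of one conflicts with an endpoint of the other. Its independence number is $M$. By Motzkin and Straus (1965), two independent and identically distributed vertices of such a graph are equal or adjacent with probability at least $1/M$. Given the pool and $\mathcal B\cap\widetilde{\mathcal B}$, the two designated edges are independent and identically distributed, so $J\ge1$ with probability at least $1/M$. Lemma \ref{swap} gives $\beta^2/M\le8\alpha\beta$.

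{\it The lower bounds in (\ref{simul}) and (ii).} Take an induced matching $a_j\bowtie b_j$, $j\le M$. Let each observation have $M$ independent Bernoulli$(u/n)$ coordinates, and let $N_j$ count the observations whose $j$th coordinate is $1$. As $n\to\infty$, the $N_j$ converge in law to independent Poisson$(u)$ variables. For each $j$, let the method return $b_j$ if its subsample contains such an observation, and $a_j$ otherwise. The support of $a_j$ is $2^{-N_j}$. Hence $a_j$ is stable exactly when $N_j=0$, and $b_j$ exactly when $N_j\ge k$.

Take $u=k/2$. Since $k!\le e\sqrt k(k/e)^k$, the limiting probability of $\{N_j=0,N_j'=k\}$ is
$$
e^{-k}\frac{(k/2)^k}{k!}\ge\frac{2^{-k}}{e\sqrt k}\ge\frac{\alpha}{6\sqrt k}.
$$
Independence over $j$ proves the lower bound in (\ref{simul}).

Now take $u=k/e$, and report the stable claim with the largest index. The limiting probabilities of $N_j=0$ and $N_j\ge k$ are $q_0=e^{-k/e}$ and $q_1$. The same factorial bound and the Chernoff bound give $q_0/(e\sqrt k)\le q_1\le q_0$. As $n$ and then $M$ tend to infinity, the conflict probability tends to
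$$
\frac{2q_0q_1}{1-(1-q_0-q_1)^2}\ge\frac{q_0q_1}{q_0+q_1}\ge\frac{q_1}{2}\ge\frac{e^{-1/e}\alpha^\gamma}{2e\sqrt k}\ge\frac{\alpha^\gamma}{8\sqrt k}.
$$
For the matching (\ref{pairs}), the method is a nested path and the rule is Algorithm 1. Cases (i) and (ii) now follow.

{\it Case (iii).} Let $n=k$, let the observations be uniform on $\{1,\ldots,N\}$, and take $G\in\mathcal G$ with $d(G)\ge N^k$. There are compatible sets $\{c_w\}$ and $\{c'_w\}$, indexed by $w\in\{1,\ldots,N\}^k$, such that $c_w\bowtie c'_{w'}$ exactly when $w$ and $w'$ have no value in common. On a nonempty subsample, return all $c_w$ and $c'_w$ for which $w$ contains every observed value. This set is compatible. On the empty subsample, return nothing. Both $c_Z$ and $c'_Z$ have support at least $1-2^{-k}\ge1-\alpha$. Report one of them by a fair coin. The conflict probability is at least $(1-k^2/N)/2$, and $N$ is arbitrary.

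{\it The dependence on $d$.} Let the claims be the vectors in $\{1,\ldots,8\}^r$, two of which conflict if they agree in fewer than $r/4$ places. Then $2^d\le8^r$. Let $n=r$, let $Z$ be uniform, and report $Z$. Let $\Psi(Z_I)=\{w:w_I=Z_I\}$ if $|I|\ge r/4$, and $\Psi(Z_I)=\emptyset$ otherwise. By Hoeffding's inequality, the support is at least $1-e^{-r/8}$ and the conflict probability is at least $1-e^{-r/32}$. \epf

\pf{Theorem \ref{fixed}} Let $\mathcal B$ be the event that there are stable claims $c_Z\ne c_{Z'}$. On $\mathcal B\cap\widetilde{\mathcal B}$, each of $c_W$ and $c_{W'}$ differs from at least one of them, so $J\ge2$. Lemma \ref{swap} gives $2\beta^2\le8\alpha\beta$. \epf

\pf{Theorem \ref{tuned}} Put $V(a)=2a(p-a)/p$ and $r(A)=2\delta V(|A|)$. Since $H(a,a')\le V(a)+|a-a'|$, the inequality $\kappa(A,A')\ge1-\delta$ implies $|A\triangle A'|\le r(A)$. Take the subsets of $\{1,\ldots,p\}$ as claims, with
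$$
A\bowtie A'\quad\text{if}\quad\min(|A\setminus A'|,|A'\setminus A|)>r(A)+r(A').
$$
The sets $A$ that are within $r(A)$ of some member of a nested path form a compatible set. For the method that returns this set, (\ref{kstable}) shows that $\widehat A$ is $\alpha$-stable.

Suppose that $A,A^\circ,A'$ have sizes $a\le a^\circ\le a'$, and that $A^\circ$ conflicts with neither $A$ nor $A'$. Write $H=H(a,a')$. We have $V(a)+V(a')=2H-2(a-a')^2/p\le2H$ and $V(a^\circ)\le2a'(p-a)/p\le2H$. Hence
$$
|A\setminus A'|\le|A\setminus A^\circ|+|A^\circ\setminus A'|\le r(A)+2r(A^\circ)+r(A')\le12\delta H,
$$
and therefore
\begin{equation}
\kappa_{\max}(A,A')-\kappa(A,A')=2|A\setminus A'|/H\le24\delta.\label{between}
\end{equation}

Let $T$ be the randomized probability integral transform of $|\widehat A|$, with abstention counted as size $p+1$. Then $T$ is uniform on $[0,1]$, and almost surely a study with a smaller value of $T$ has a set that is no larger. For $t\in(0,1)$, put
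$$
\mathcal B_t=\{\Gamma>24\delta,\ \min(T,T')\le t<\max(T,T')\}.
$$
On $\mathcal B_t\cap\widetilde{\mathcal B}_t$, consider the pair of studies that contains the smallest of the four values of $T$. The lower member of the other pair has a value between those of this pair. By (\ref{between}), its set conflicts with one of their two sets. Thus $J\ge1$, and Lemma \ref{swap} gives
\begin{equation}
\Pr(\mathcal B_t)\le8\alpha.\label{cut}
\end{equation}
Let $\beta=\Pr(\Gamma>24\delta)$. Integrating (\ref{cut}) over $t$ and using $\Pr(|T-T'|\le x)\le2x$, we get
$$
8\alpha\ge E\big[|T-T'|\,1\{\Gamma>24\delta\}\big]\ge\int_0^{\beta/2}(\beta-2x)\,dx=\beta^2/4.
$$
This is the first claim. Under the hypothesis of the second, Markov's inequality gives (\ref{kstable}) with $\alpha/\delta$ in place of $\alpha$, for every $\delta\in(0,1/2]$. Hence $E\Gamma\le\int_0^2\sqrt{768\alpha/x}\,dx\le80\sqrt\alpha$. \epf

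\pf{Theorem \ref{fwer}} Intersect the path with $\mathcal N$. Report $A=\widehat A\cap\mathcal N$ when it is nonempty, and abstain otherwise. This rule satisfies (\ref{kstable}) with $\delta=0$. Let $q$ be its probability of reporting, so that almost surely it reports exactly when $T\le q$. We may assume that $t=2\sqrt\alpha<q$. By (\ref{cut}) and the symmetry between the two studies,
$$
\Pr(T\le t<T'\le q,\ A\not\subseteq A')\le4\alpha.
$$
The studies are independent and $\Pr(T\le t)=t$. Hence some fixed nonempty $A_0\subseteq\mathcal N$ satisfies $\Pr(t<T'\le q,\ A_0\not\subseteq A')\le4\alpha/t$. Any $j\in A_0$ then has $\Pr(j\in\widehat A')\ge q-t-4\alpha/t=q-4\sqrt\alpha$. \epf

\pf{Corollary \ref{cons}} By Markov's inequality, $A_T$ is stable except with probability $\epsilon_n/\alpha$. When it is stable, $\widehat A\supseteq A_T$, because the stable sets are nested. Apply Theorem \ref{fwer} with $\mathcal N=A_T^c$. Necessity follows from $\Pr(\widehat A\ne A_T)\ge\Pr(j\in\widehat A)$ for $j\notin A_T$. \epf

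\pf{Proposition \ref{schemes}} (a) Let $I$ have inclusion probability $0.65$, and define a randomized method on $Z_I$ as follows. Draw a resample of indices from the given scheme, and let $N$ be its number of distinct indices. If $N\le|I|$, relabel them by a uniformly random injection into $I$ and apply $\Psi$. Otherwise return nothing. Given the resample and $|I|\ge N$, the relabelling is a uniformly random injection into $\{1,\ldots,n\}$. Both schemes are invariant under permutations, so each support decreases by at most $\Pr(N>|I|)$. We have $EN\le(1-1/e)n+1$ and $1-1/e<0.64$, so the bounded differences inequality gives $\Pr(N>|I|)\le C'e^{-n/C'}$. Now use (\ref{upper}) as proved for $\rho=0.65$. In the construction for case (iii), take $n=2$. The resamples are never empty, so the reported claims have support $1$.

(b) Only Lemma \ref{swap} needs to be modified. Let the pool consist of $2n$ observations. Let $Z$ and $W$ be indexed by uniformly random $n$-subsets $S,\tilde S$ subject to $|S\cap\tilde S|=n/2$, and let $Z'$ and $W'$ be indexed by their complements. List each data set in random order. The second inequality of the lemma is unchanged.

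For the first, consider the transition operator from $S$ to $\tilde S$. It belongs to the Johnson scheme, so each of its eigenvalues has an eigenfunction of the form $\prod_{i\le r}(1\{2i-1\in S\}-1\{2i\in S\})$ with $0\le r\le n$, where $r=0$ corresponds to the constants (see Filmus, 2016). Evaluating at the set of odd indices gives the eigenvalue
$$
e_r=2^{-r}\sum_{j=0}^r\binom rj m_jm_{r-j},
$$
where $m_j$ is the mean product of $j$ coordinates of a uniformly random balanced sign vector of length $n$. For odd $j$ we have $m_j=0$. For even $j$ we have $|m_j|=\binom{n/2}{j/2}/\binom nj$, which is at most $1/(n-1)$ when $0<j<n$. Thus $|e_r|\le1/(n-1)$ for $0<r<n$, and $|e_n|\le2^{1-n}+(n-1)^{-2}/2\le1/(n-1)$. Applying the operator to $S\mapsto\Pr(\mathcal B\mid\text{pool},S)\in[0,1]$ gives
$$
\Pr(\mathcal B\cap\widetilde{\mathcal B})\ge\beta^2-\beta/(n-1).
$$
Theorem \ref{fixed} and (\ref{cut}) therefore hold with $\alpha+1/n$ in place of $\alpha$, and the remaining arguments are unchanged. \epf

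\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. {\it Annals of Statistics}, 49:486--507, 2021.

A.~Ben-Hur, A.~Elisseeff and I.~Guyon. A stability based method for discovering structure in clustered data. In {\it Pacific Symposium on Biocomputing}, 2002.

C.~Borell. Positivity improving operators and hypercontractivity. {\it Mathematische Zeitschrift}, 180:225--234, 1982.

M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In {\it STOC}, 2023.

J.~Cohen. A coefficient of agreement for nominal scales. {\it Educational and Psychological Measurement}, 20:37--46, 1960.

J.~Felsenstein. Confidence limits on phylogenies: an approach using the bootstrap. {\it Evolution}, 39:783--791, 1985.

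Y.~Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. {\it Electronic Journal of Combinatorics}, 23(1), 2016.

J.~A. Hartigan. Using subsample values as typical values. {\it Journal of the American Statistical Association}, 64:1303--1317, 1969.

D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\it Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.

R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. In {\it STOC}, 2022.

S.~Kamath. Reverse hypercontractivity using information measures. In {\it Allerton Conference on Communication, Control, and Computing}, 2015.

H.~Liu, K.~Roeder and L.~Wasserman. Stability approach to regularization selection (StARS) for high dimensional graphical models. In {\it NIPS}, 2010.

L.~Lov\'asz and B.~Szegedy. Regularity partitions and the topology of graphons. In {\it An Irregular Mind}. Springer, 2010.

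K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. {\it Annals of Probability}, 24:857--866, 1996.

N.~Meinshausen and P.~B\"uhlmann. Stability selection. {\it Journal of the Royal Statistical Society, Series B}, 72:417--473, 2010.

E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse hypercontractivity. {\it Geometric and Functional Analysis}, 23:1062--1097, 2013.

T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. {\it Canadian Journal of Mathematics}, 17:533--540, 1965.

R.~D. Shah and R.~J. Samworth. Variable selection with error control: another look at stability selection. {\it Journal of the Royal Statistical Society, Series B}, 75:55--80, 2013.

J.~A. Soloff, R.~F. Barber and R.~Willett. Bagging provides assumption-free stability. {\it Journal of Machine Learning Research}, 25, 2024.

Q.~Sun and O.~Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.

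W.~Sun, J.~Wang and Y.~Fang. Consistent selection of tuning parameters via variable selection stability. {\it Journal of Machine Learning Research}, 14:3419--3440, 2013.

A.~G. Thakurta and A.~Smith. Differentially private feature selection via stability arguments, and the robustness of the lasso. In {\it COLT}, 2013.

V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\it Theory of Probability and Its Applications}, 16:264--280, 1971.

R.~Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.

B.~Yu. Stability. {\it Bernoulli}, 19:1484--1500, 2013.

\endgroup

\end{document}
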